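# Team-Optimal Distributed MMSE Estimation in Chordal and General Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study agents that estimate a Gaussian state in $\mathbb R^p$ over a network and must match, at every instant, an oracle that receives each measurement after its hop distance. Sayin, Kozat and Başar showed that exchanging local estimates, which have size $p$, achieves this over trees and over trees of cliques joined at single agents. We show that messages of the same size suffice over every chordal network, where cliques may overlap in any number of agents, and also over products of chordal networks and over median networks. Different messages are necessary: if the agents observe a common direction of the state, local estimates suffice on no networks beyond those previously known. We also locate the obstruction. With $m$ agents that each observe the whole state in noise and use continuous strategies, rings need size $pm/4+O(p)$, and chordless cycles of length four can already force size $\Omega(pm/\log m)$. Finally, we determine which hereditary classes of bounded degree admit a message size independent of $m$.

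## 1. Introduction

In a network of sensing agents, a measurement can influence a distant agent only after crossing the links in between. The best possible estimate therefore uses every measurement as soon as it could have arrived. Forwarding all time-stamped measurements attains this *oracle performance*, but the messages grow with the network. Aggregation keeps messages short, but cycles then deliver the same measurement several times and with different delays.

Sayin, Kozat and Başar [1] posed this as a finite-horizon team problem. Their Theorems 3.1 and 3.2 show that exchanging local estimates attains the oracle performance over trees and over trees of fully connected cells. These are the *block graphs*, whose 2-connected components are cliques. They also show that local estimates fail on the 4-cycle. For other networks, their exact solution has message size $qm$, where $q$ is the size of a measurement. The sequel [2] studies a dynamic state and again obtains optimality over trees. To our knowledge, block graphs remain the largest class for which size $p$ has been shown to suffice.

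Double counting has also been studied with other objectives. Exact fusion in information form is classical over trees [3] and has been extended to 2-trees to gain redundancy [4]. Conditions for removing repeated information over directed acyclic graphs appear in [5]. Li and Tan [6] identified block graphs, which they call social quilts, as the networks on which agents who know only their local network learn efficiently. Theirs is the closest precedent for our converse, which allows full knowledge of the network and arbitrary update rules. Mossel, Olsman and Tamuz [7] showed that Bayesian agents holding one Gaussian signal each eventually reach the centralized estimate on any connected graph, whereas we require optimality at every instant.

Our contributions are the following.

1. We attain the oracle performance with messages of size $p$ over all chordal networks (Theorem 3.2), and then over their Cartesian products and all median networks (Corollary 3.1). No bound on the degrees is needed.
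2. We prove that local estimates attain it exactly over block graphs (Theorem 3.1).
3. We give a lower bound for every network. It determines the optimal size for rings up to $O(p)$ and shows that Theorem 3.2 fails once chordless 4-cycles are allowed (Theorems 4.1 and 4.2).
4. We bound the message size over every network in terms of its degree and hyperbolicity (Theorem 4.3), which gives an exact criterion for hereditary classes of bounded degree.

Section 2 states the problem. Section 3 treats messages of size $p$, and Section 4 treats general networks. Section 5 gives examples and Section 6 concludes.

*Notation:* The network $G$ is a connected undirected graph on $V=\{1,\dots,m\}$, with hop distance $d$ and diameter $D$. The neighbors of $i$ form the set $\mathcal N_i$. A *hole* is a chordless cycle of length at least four, and $G$ is *chordal* if it has no hole. We write $A'$ for a transpose and $\square$ for the Cartesian product of graphs.

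## 2. Team Problem and Oracle Performance

### 2.1. The Model

As in [1], the state $x\in\mathbb R^p$ is Gaussian with mean $\bar x$ and covariance $\Sigma_x$. At time $t=1,\dots,T$, agent $i$ observes
$$y_{i,t}=H_ix+n_{i,t}\in\mathbb R^q .$$
The noises are zero-mean Gaussian with covariances $\Sigma_i$, independent of each other and of $x$. We take all covariances to be positive definite (see Remark 3.1). The network and the statistics are common knowledge.

At time $t$, an agent knows its own measurements up to $t$ and the messages sent to it up to $t-1$. It forms an estimate $u_{i,t}$ and sends a vector in $\mathbb R^r$ to each neighbor. As the model of [1] permits, different neighbors may receive different vectors. The team cost is $\sum_{i,t}E\|x-u_{i,t}\|^2$.

Put $\xi_{k,t}=H_k'\Sigma_k^{-1}y_{k,t}$, and let all signals vanish for $t\le0$. Define
$$s_{i,t}=\sum_k\xi_{k,t-d(i,k)},\qquad S_{i,t}=\sum_{\tau\le t}s_{i,\tau}.$$
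The oracle estimate is the conditional mean of $x$ given $\{y_{k,\tau}:\tau\le t-d(i,k)\}$. It equals
$$u^o_{i,t}=P_{i,t}\big(\Sigma_x^{-1}\bar x+S_{i,t}\big),\qquad P_{i,t}^{-1}=\Sigma_x^{-1}+\sum_k\max\{t-d(i,k),0\}\,H_k'\Sigma_k^{-1}H_k. \tag{1}$$
Everything agent $i$ knows is a function of these measurements. Hence a strategy attains the oracle cost if and only if $u_{i,t}=u^o_{i,t}$ almost surely for all $i,t$, and it is then team-optimal.

Message size is meaningful only under some regularity, since a measurable injection can pack any vector into one real number. Let $r^*(G)$ be the least $r$ such that, for every $T$, some strategy with continuous message and estimate maps attains the oracle cost. All our constructions are affine.

Our converse results involve
$$W=\bigcap_k\operatorname{range}(H_k'),\qquad p_0=\dim W .$$
Thus $p_0=p$ when every $H_k$ has full column rank. Any prescribed values $\xi_{k,t}\in W$ are produced by measurements that depend linearly on them.

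### 2.2. Delayed Sums

Identify a stream $(v_t)_{t\ge1}$ with the power series $\sum_t v_tz^{t-1}$. Crossing a link multiplies a stream by $z$, and
$$s=Z\xi,\qquad S=\frac{s}{1-z},\qquad Z_{ik}=z^{d(i,k)} .$$
The matrix $Z$ is known as the exponential distance matrix and underlies the magnitude of a graph [8].

A *scheme of width* $\omega$ is a causal linear protocol that sends at most $\omega$ streams in $\mathbb R^p$ over each directed link and, for arbitrary inputs $\xi$, gives $s_{i,t}$ to agent $i$ at time $t$. By (1), such a scheme attains the oracle performance with $r=\omega p$, for every horizon and all statistics.

## 3. Distributed-MMSE Estimation with Messages of Size $p$

### 3.1. The Limit of Local Estimates

We first show that the disclosure strategy of [1] works on no further networks.

**Theorem 3.1:** *Let $p_0\ge1$ and $T\ge D+2$. The exchange of local estimates attains the oracle performance, under some measurable update rules, if and only if $G$ is a block graph.*

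*Proof:* Sufficiency is due to [1], and we include a short argument. In a block graph, let $e_j=\sum_k z^{d(k,j)}\xi_k$, summed over those $k$ whose shortest path to $i$ arrives through $j\in\mathcal N_i$. Then
$$s_i=\xi_i+z\sum_{j\in\mathcal N_i}e_j,\qquad s_j=z\xi_i+\sum_{l\in\mathcal N_i}z^{d(j,l)}e_l .$$
The matrix $(z^{d(j,l)})$ is the identity at $z=0$, so it has a power series inverse. Agent $i$ can therefore recover each $e_{j,t-1}$, and hence $s_{i,t}$, at time $t$.

For necessity, suppose that each $u^o_{i,t}$ is almost surely a function of
$$Y_{i,t}=\big(y_{i,\tau},\ \tau\le t;\quad u^o_{j,\tau},\ j\in\mathcal N_i,\ \tau<t\big).$$
By joint Gaussianity, this function can be taken to be affine. The measurements have a positive density, so the affine identity holds everywhere. Hence any change of the measurements that preserves $Y_{i,t}$ also preserves $u^o_{i,t}$.

Let $M=Z^{-1}$, a matrix of power series. We claim that
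$$M_{il}=O(z^{D+2})\quad\text{whenever } d(i,l)\ge2. \tag{2}$$
Otherwise, let $z^n$, with $n\le D+1$, be the lowest power in $M_{il}$. Take $0\ne v\in W$ and the perturbation $\xi_k=M_{kl}v$, $k\in V$. It gives $s_j=0$ for all $j\ne l$, while $\xi_{i,\tau}=0$ for $\tau\le n$ and $\xi_{i,n+1}\ne0$. Now reset $\xi_{i,n+1}$ to zero. The resulting perturbation preserves $Y_{i,n+1}$ and changes $S_{i,n+1}$, a contradiction.

Expanding $Z^{-1}$ gives $M_{ii}=1+O(z^2)$ and $M_{ij}=-z+\alpha_{ij}z^2+O(z^3)$ for $j\in\mathcal N_i$. Fix $k$, take $i\ne k$, and put $h=d(i,k)$. From $(MZ)_{ik}=0$ and (2),
$$M_{ii}z^h+\sum_{j\in\mathcal N_i}M_{ij}z^{d(j,k)}=O(z^{h+2}).$$
The coefficient of $z^h$ shows that exactly one neighbor $j$ of $i$ is closer to $k$. Call it the parent of $i$. The coefficient of $z^{h+1}$ gives
$$\alpha_{ij}=\big|\{l\in\mathcal N_i:d(l,k)=h\}\big|. \tag{3}$$
The same identity with $k=j$ gives $\alpha_{ij}=|\mathcal N_i\cap\mathcal N_j|$. By uniqueness of the parent, every common neighbor of $i$ and $j$ lies in the set in (3). That set therefore equals $\mathcal N_i\cap\mathcal N_j$.

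Consequently, every link joins either an agent and its parent or two children of one parent. Since $k$ was arbitrary, two nonadjacent agents have at most one common neighbor. The children of each agent therefore induce a disjoint union of cliques. Thus $G$ is built by attaching cliques at single agents, and it is a block graph. $\square$

### 3.2. Chordal Networks

Chordal networks are trees of cliques with overlaps of any size. They include block graphs, $k$-trees and interval graphs, such as sensors on a line with a common radio range. Our main result is the following.

**Theorem 3.2:** *Every connected chordal network has a scheme of width one. Hence, for every horizon and all $H_1,\dots,H_m$, the agents can attain the oracle performance with $r=p$.*

A chordal graph is either complete or has two nonadjacent vertices whose neighborhoods are cliques [9]. Removing such vertices one at a time, we can label the agents so that *the higher neighbors of each agent are pairwise adjacent*, and so that any prescribed root $o$ has the highest label.

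On a shortest path, no interior agent is lower than both of its path neighbors, since these would be adjacent. The labels therefore first increase and then decrease, and either stage may be empty. In particular, each $k\ne o$ has a higher neighbor, as a shortest path to $o$ shows.

Let $k^+$ be the highest neighbor of $k$. We call the links $\{k,k^+\}$ *tree links* and all other links *side links*. Shortest paths in a chordal graph can follow such a tree except for a few steps, an idea used for distance queries by Munro and Wu [10]. We need the following form of it.

**Lemma 3.1:** *Let $k\ne o$. Then $d(k^+,v)=d(k,v)-1$ if either (a) some shortest path from $k$ to $v$ starts with two increasing steps, or (b) $v\ge k^+$.*

*Proof:* (a) Let the path start with $k<v_1<v_2$. We may assume $v_1\neq k^+$. Then $v_1<k^+$, and they are adjacent as higher neighbors of $k$. Now $k^+$ and $v_2$ are higher neighbors of $v_1$, and they are distinct because $d(k,v_2)=2$. They are therefore adjacent, and $k^+$ can replace $v_1$.

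(b) The case $v=k^+$ is clear. If $v>k^+$, the highest agent on a shortest path from $k$ to $v$ is neither $k$ nor a neighbor of $k$. Hence (a) applies. $\square$

Call $i,k\ne o$ a *cross pair* if $d(i,k)=2$, $d(i^+,k)\ge2$ and $d(i,k^+)\ge2$. For $i,k\ne o$, set
$$B_{ik}=\begin{cases}1+z,& i=k,\\ z,&\{i,k\}\text{ is a side link},\\ z^2,&\{i,k\}\text{ is a cross pair},\\0,&\text{otherwise.}\end{cases}$$
Let $L$ be the $m\times m$ matrix with unit diagonal, entries $L_{k^+,k}=-z$, and zeros elsewhere.

**Lemma 3.2:** *The matrix $K=L'ZL$ satisfies $K_{oo}=1$, $K_{ok}=K_{ko}=0$ and $K_{ik}=(1-z)B_{ik}$ for $i,k\ne o$. Moreover, each cross pair $\{i,k\}$ has a common neighbor $w>\max(i,k)$ with $w\notin\{i^+,k^+\}$.*

*Proof:* For $k\ne o$,
$$(ZL)_{vk}=z^{d(v,k)}-z^{1+d(v,k^+)},$$
which vanishes for $v\ge k^+$ by Lemma 3.1(b). Row $o$ of $K$ equals row $o$ of $ZL$, and $K$ is symmetric. This gives the entries involving $o$.

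If $i,k\ne o$ and $k^+\le i^+$, then
$$K_{ik}=(ZL)_{ik}-z(ZL)_{i^+k}=z^{d(i,k)}-z^{1+d(i,k^+)}. \tag{4}$$
For $i=k$, this is $1-z^2$.

Suppose that $i$ and $k$ are adjacent, and name them so that $k<i$. If $i=k^+$, then $k^+<i^+$ and (4) gives $0$. Otherwise $k^+$ is a higher neighbor of $i$, so $k^+\le i^+$ and (4) gives $z-z^2$.

Suppose finally that $h=d(i,k)\ge2$, and name the agents so that $k^+\le i^+$. For a cross pair, (4) is nonzero. Conversely, assume that (4) is nonzero, that is, $d(i,k^+)\ge h$. By Lemma 3.1(b),
$$d(i^+,k)=d(i^+,k^+)+1\ge d(i,k^+)\ge h .$$
By Lemma 3.1(a), a shortest path between $i$ and $k$ cannot start with two increasing steps from either end. Thus $h=2$, the pair is a cross pair, and the middle agent $w$ is higher than both ends. The displayed inequalities give $w\notin\{i^+,k^+\}$. Since $w$ and $k^+$ are higher neighbors of $k$, they are adjacent. Hence $d(i,k^+)=2$ and $K_{ik}=z^2-z^3$. $\square$

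*Proof of Theorem 3.2:* Put $a=L^{-1}\xi$, that is,
$$a_{i,t}=\xi_{i,t}+\sum_{k:\,k^+=i}a_{k,t-1}. \tag{5}$$
For $i\neq o$, put $b_i=\sum_{k\ne o}B_{ik}a_k$. Since $L's=Ka$, Lemma 3.2 gives $s_o=a_o$ and $s_i=zs_{i^+}+(1-z)b_i$. Dividing by $1-z$, we obtain
$$S_{o,t}=S_{o,t-1}+a_{o,t},\qquad S_{i,t}=S_{i^+,t-1}+b_{i,t}. \tag{6}$$

Assign to each cross pair one relay $w$ as in Lemma 3.2. Let $X(i,w)$ be the set of $k$ such that $\{i,k\}$ is assigned to $w$. The messages are given in Table 1.

**Table 1.** The message from $w$ to a neighbor $i$ at time $t$.

| Case | Message |
|---|---|
| $i>w$ | $a_{w,t}$ |
| $i<w$ and $i^+=w$ | $S_{w,t}$ |
| $i<w$ and $i^+\ne w$ | $a_{w,t}+\sum_{k\in X(i,w)}a_{k,t-1}$ |

Each agent receives $a_{k,t-1}$ from all its lower neighbors $k$. It can therefore evaluate (5) and the third row of the table. By the definition of $B$,
$$b_{i,t}=a_{i,t}+a_{i,t-1}+\big(\text{sum of the messages sent to $i$ over side links at time } t-1\big). \tag{7}$$
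Hence it can evaluate (6), and with it $s_{i,t}=S_{i,t}-S_{i,t-1}$. Each directed link carries one stream. $\square$

### 3.3. Computational Complexity

The recursion (5)–(7) is time-invariant and uses additions only. With $P_{i,t}$ precomputed, agent $i$ performs $O(p|\mathcal N_i|^2+p^2)$ operations per step, including the evaluation of (1).

**Remark 3.1:** Each measurement available to the oracle enters $S_{i,t}$ exactly once, and nothing is subtracted. Hence every addition merges two disjoint sets $I,J$ of measurements. We may therefore replace the sum over $I$ by the partial estimate $u_I=E[x\mid y_I]$. Indeed, the residual $y_I-E[y_I\mid u_I]$ is uncorrelated with $u_I$, $x$ and $y_J$, and likewise with $I$ and $J$ exchanged. Thus $E[x\mid y_I,y_J]=E[x\mid u_I,u_J]$. In this form, the algorithm attains the oracle performance with $r=p$ for singular covariances as well.

### 3.4. Networks Involving Chordal Factors

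Size $p$ also suffices for many networks with holes. A subgraph is *isometric* if its distances agree with those of the whole graph.

**Theorem 3.3:** *Let $C$ be an isometric subgraph of $G$, and suppose that both have schemes of width one. Let $F$ be a connected chordal graph with a vertex $o$. Join $C\,\square\,F$ to $G$ by identifying $(c,o)$ with $c$ for all $c\in C$. The resulting network has a scheme of width one.*

*Proof:* The new network is the subgraph of $G\,\square\,F$ on $(G\times\{o\})\cup(C\times F)$. Since $C$ is isometric, its distances are $d_G+d_F$. Its delayed sums are thus entries of $(Z_G\otimes Z_F)\xi$, with zero inputs at absent vertices.

Define $a_{c,f}$ and $b_{c,f}$ within each copy $\{c\}\times F$, rooted at $o$, as in the proof of Theorem 3.2. Put $a_{g,o}=\xi_{g,o}$ for $g\notin C$. The identity $L'Z_F=KL^{-1}$ gives
$$s_{g,o}=\sum_{g'\in G}z^{d_G(g,g')}a_{g',o},\qquad s_{c,f}=z\,s_{c,f^+}+(1-z)\sum_{c'\in C}z^{d_C(c,c')}b_{c',f}\quad(f\ne o).$$

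By (5) and (7), computing $a$ and $b$ does not use the tree links in the direction from $f^+$ to $f$. These directed links carry $s_{c,f^+}$. The first sum is obtained by running the scheme of $G$ on $G\times\{o\}$. The second is obtained by running the scheme of $C$ on $C\times\{f\}$. All inputs are available at the time they are needed, and no directed link is used twice. $\square$

A graph is *median* if any three vertices have a unique vertex lying on shortest paths between each two of them. Trees, rectangular grids and hypercubes are examples.

**Corollary 3.1:** *The oracle performance is attainable with $r=p$ over every Cartesian product of connected chordal networks and over every median network.*

*Proof:* For products, apply Theorem 3.3 repeatedly with $C=G$. By Mulder's peripheral expansion theorem [11], every finite median graph with at least two vertices arises from a smaller median graph by the operation of Theorem 3.3, with $F$ a single link and $C$ a convex subgraph. Convex subgraphs of median graphs are isometric and median, so induction applies. $\square$

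## 4. Message Size over General Networks

### 4.1. A Lower Bound

The next bound is a dimension count in the spirit of Abelson [12].

**Theorem 4.1:** *Let $V=V_1\cup V_2$ be a partition crossed by $c\geq1$ links. Let $\rho$ be the rank over $\mathbb R(z)$ of the submatrix $Z_{V_2V_1}$. Every continuous strategy that attains the oracle performance with horizon $T>D$ satisfies*
$$c\,r\,(T-1)\ge p_0\,\rho\,(T-D).$$
*In particular, $r^*(G)\ge p_0\rho/c$.*

*Proof:* By continuity and positivity of the density, $u_{i,t}=u^o_{i,t}$ for all values of the measurements. Choose $\rho$ independent columns of $Z_{V_2V_1}$. Give the corresponding agents arbitrary inputs $\xi_{k,t}\in W$ for $t\le T-D$, and set all other measurements to zero. These inputs form a space of dimension $p_0\rho(T-D)$.

The outputs $s_i$, $i\in V_2$, are polynomials of degree less than $T$, and they determine the inputs because the columns are independent. By (1), the estimates in $V_2$ up to time $T$ determine these outputs. These estimates are in turn determined by the messages sent from $V_1$ to $V_2$ before time $T$.

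Those messages therefore define a continuous injection of the input space into $\mathbb R^{cr(T-1)}$. Invariance of domain gives the inequality, and letting $T\to\infty$ gives the last claim. $\square$

**Remark 4.1:** Similarly, varying only $\xi_{j,1}\in W$ shows that the first message from $j$ to any neighbor must determine it. Hence $r^*\ge p_0$ for $m\ge2$. When $p_0=p$, the size in Theorem 3.2 and Corollary 3.1 is the least possible.

### 4.2. The Cost of Holes

**Theorem 4.2:** *(a) The ring with $m\ge4$ agents satisfies*
$$p_0\,\frac{m-1}{4}\le r^*\le p\Big(\frac m4+2\Big).$$
*(b) For arbitrarily large $m$, there is a network of diameter four, all of whose holes have length four, with*
$$r^*\ge \frac{p_0\,m}{4\log_2m}.$$

*Proof:* (a) Index the agents modulo $m$. Put $h=\lfloor m/2\rfloor$ and $V_1=\{1,\dots,h\}$, so that $c=2$. Consider the submatrix $(z^{d(k+h,l)})_{k,l=1}^h$. Its entries have degree at most $h$, with equality for $l=k$ and strict inequality for $l>k$. The coefficient of $z^{h^2}$ in its determinant is therefore $1$. Hence $\rho=h$, and Theorem 4.1 gives the lower bound.

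For the upper bound, use one stream in each direction to compute
$$f_j=\xi_j+zf_{j-1},\qquad g_j=\xi_j+zg_{j+1},\qquad \phi_j=f_j+g_j-\xi_j=\sum_{n\in\mathbb Z}z^{|n|}\xi_{j+n}.$$
Removing the surplus terms gives $s_i=\phi_i-z^he_i$, where
$$e_i=\begin{cases}\phi_{i+h},&m=2h,\\ z\,(f_{i+h}+g_{i+h+1}),&m=2h+1.\end{cases}$$
In both cases, $e_i$ is available at $i+h$ and at $i-h$.

Relay $e_i$ to $i$ over $h$ hops, in the increasing direction for odd $i\in\{1,\dots,m\}$ and in the decreasing direction for even $i$. The targets served by a directed link lie among $h$ cyclically consecutive labels and have the same parity. There are at most $h/2+1$ of them, so the width is at most $h/2+2$.

(b) For $n\ge2$, take two cliques $\{v_1,\dots,v_n\}$ and $\{w_1,\dots,w_n\}$ and add the links $\{v_l,w_l\}$. For each nonempty $I\subseteq\{1,\dots,n\}$, add an agent $\alpha_I$ adjacent to $\{v_l:l\in I\}$ and an agent $\beta_I$ adjacent to $\{w_l:l\in I\}$. Then $m=2(2^n-1+n)$.

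The added agents have cliques as neighborhoods, so they lie in no hole. A hole meets each of the two cliques in at most two agents, so it has length four.

Cut the $n$ links $\{v_l,w_l\}$. The distance $d(\alpha_I,\beta_J)$ is $3$ if $I\cap J\ne\varnothing$ and $4$ otherwise. The coefficient of $z^3$ in the corresponding submatrix of $Z$ is
$$\mathbf 1[I\cap J\ne\varnothing]=\sum_{U\ne\varnothing}\mathbf 1[U\subseteq I]\,(-1)^{|U|+1}\,\mathbf 1[U\subseteq J].$$
The inclusion matrix is unitriangular when the sets are ordered by size, so this matrix is nonsingular. Thus $\rho\ge2^n-1\ge m/4$, while $c=n\le\log_2m$. Theorem 4.1 completes the proof. $\square$

If all $H_i$ are equal and have rank $q$, then $p_0=q$. Part (a) then shows that the general bound $qm$ of [1] is asymptotically optimal within a factor of four.

### 4.3. An Upper Bound

The first example above has a long hole, and the second has large degrees. We now show that one of these features is always present when the message size grows.

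The *hyperbolicity* of $G$ is the least $\delta\geq0$ such that, for all agents $v,j,k,l$,
$$d(v,j)+d(k,l)\le\max\{d(v,k)+d(j,l),\ d(v,l)+d(j,k)\}+2\delta. \tag{8}$$
The following proof adapts Cannon's finiteness argument for cone types [13].

**Theorem 4.3:** *If every ball of radius $2\delta+2$ contains at most $N$ agents, then $G$ has a scheme of width $3^{N-1}$.*

*Proof:* For $k\ne i$, let $\nu_i(k)$ be the lowest neighbor of $k$ that is closer to $i$. Let $U_i(j)$ be the set of $k$ whose route $k,\nu_i(k),\dots,i$ contains $j$. The streams $g_{i,j}=\sum_{k\in U_i(j)}z^{d(k,j)}\xi_k$ satisfy
$$g_{i,j}=\xi_j+z\sum_{k:\,\nu_i(k)=j}g_{i,k},\qquad g_{i,i}=s_i .$$
It therefore suffices for $j$ to send one stream for each distinct set among the $U_i(j)$, $i\in V$.

Fix $j$, let $\mathcal B$ be its ball of radius $2\delta+2$, and put $f_i(v)=d(v,i)-d(j,i)$. This integer function vanishes at $j$ and changes by at most one along a link. It thus has at most $3^{N-1}$ possible restrictions to $\mathcal B$. By symmetry, it remains to show that $f_i=f_{i'}$ on $\mathcal B$ implies $U_i(j)\subseteq U_{i'}(j)$.

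Take $k\in U_i(j)$ and use induction on $n=d(k,j)$. The case $n=0$ is clear. For $n\ge1$, the agent $\nu_i(k)$ lies in both sets by induction. It suffices to show that the neighbors of $k$ closer to $i$ are exactly those closer to $i'$, since then $\nu_{i'}(k)=\nu_i(k)$. For $n=1$, this holds because $k$ and its neighbors lie in $\mathcal B$.

Let $n\ge2$ and $l\in\{i,i'\}$, and let $l'$ be the other index. Since $\nu_i(k)\in U_l(j)$,
$$d(k,l)\ge n-2+d(j,l).$$
In particular $d(k,l)\ge n-1$, which also holds directly when $l=j$. On any shortest path from $k$ to $l$, take the agent $v$ with $d(k,v)=n-1$. Both terms of the maximum in (8) are at most $d(k,l)+1$. Hence $d(v,j)\le2\delta+1$, so $v\in\mathcal B$ and
$$f_l(k)=d(k,v)+f_l(v)=d(k,v)+f_{l'}(v)\ge f_{l'}(k).$$
Exchanging $l$ and $l'$ shows that equality holds. Thus the segment from $k$ to $v$ also begins a shortest path to $l'$. Its first step was an arbitrary neighbor of $k$ closer to $l$, which proves the claim. $\square$

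**Corollary 4.1:** *Fix $p$ and suppose that $p_0\ge1$. Consider a class of networks of bounded degree that is hereditary, that is, closed under connected induced subgraphs. Then $r^*$ is bounded over the class if and only if the lengths of its holes are bounded.*

*Proof:* If the holes are unbounded, the class contains arbitrarily long rings, and Theorem 4.2(a) applies. If no hole is longer than $\ell\ge4$, then $2\delta\le\lfloor\ell/2\rfloor$ by Wu and Zhang [14, Theorem 9]. With degrees at most $\Delta\ge2$, Theorem 4.3 applies with $N=\Delta^{\lfloor\ell/2\rfloor+3}$. $\square$

## 5. Illustrative Examples

Take a triangle $\{4,5,6\}$, and join agent $1$ to $4,5$, agent $2$ to $4,6$, and agent $3$ to $5,6$. This network is chordal but is not a block graph, so Theorem 3.1 rules out local estimates. Here $1^+=5$, and $k^+=6$ for $k=2,\dots,5$. The only cross pair is $\{1,2\}$, with relay $4$. Agent $2$ updates by
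$$S_{2,t}=S_{6,t-1}+\xi_{2,t}+\xi_{2,t-1}+(\xi_{4,t-1}+\xi_{1,t-2}).$$
The bracket is the single message from agent $4$. It contains exactly the two measurements of other agents that would arrive too late through agent $6$.

The 4-cycle $1,2,4,3$, which is the counterexample of [1], is a product of two links and is covered by Corollary 3.1. One explicit scheme sends $\xi$ over the links $\{1,2\}$ and $\{3,4\}$. Over the other two links, each agent sends its own $\xi$ plus the one just received. Agent $1$ then obtains
$$s_{1,t}=\xi_{1,t}+\xi_{2,t-1}+(\xi_{3,t-1}+\xi_{4,t-2}).$$
The failure on this network is thus caused by the choice of message, and size $p$ is enough.

## 6. Conclusion

Messages no larger than the state attain the oracle performance over chordal networks, their products and median networks, although local estimates do so only over block graphs. Holes can force the message size to grow almost linearly, or linearly, with the number of agents. The lower bounds on size concern exact optimality under continuous strategies, and they do not quantify the loss caused by shorter messages. It remains open to characterize all networks with $r^*=p$, and to decide whether rings asymptotically maximize $r^*$ among networks of a given size.

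## References

[1] M. O. Sayin, S. S. Kozat, T. Başar, Team-optimal distributed MMSE estimation in general and tree networks, Digital Signal Processing 64 (2017) 83–95; arXiv:1610.00681.

[2] O. F. Kılıç, T. Ergen, M. O. Sayin, S. S. Kozat, Team-optimal online estimation of dynamic parameters over distributed tree networks, Signal Processing 154 (2019) 148–158.

[3] S. Grime, H. F. Durrant-Whyte, Data fusion in decentralized sensor networks, Control Engineering Practice 2 (1994).

[4] P. Thompson, H. Durrant-Whyte, Decentralised data fusion in 2-tree sensor networks, in: International Conference on Information Fusion, 2010.

[5] V. Krishnamurthy, M. Hamdi, Mis-information removal in social networks: constrained estimation on dynamic directed acyclic graphs, IEEE Journal of Selected Topics in Signal Processing 7 (2013).

[6] W. Li, X. Tan, Locally Bayesian learning in networks, Theoretical Economics 15 (2020) 239–278.

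[7] E. Mossel, N. Olsman, O. Tamuz, Efficient Bayesian learning in social networks with Gaussian estimators, arXiv:1002.0747.

[8] T. Leinster, The magnitude of a graph, Mathematical Proceedings of the Cambridge Philosophical Society 166 (2019).

[9] G. A. Dirac, On rigid circuit graphs, Abhandlungen aus dem Mathematischen Seminar der Universität Hamburg 25 (1961).

[10] J. I. Munro, K. Wu, Succinct data structures for chordal graphs, in: ISAAC 2018, LIPIcs 123, 67:1–67:12.

[11] H. M. Mulder, The expansion procedure for graphs, in: R. Bodendiek (Ed.), Contemporary Methods in Graph Theory, 1990.

[12] H. Abelson, Lower bounds on information transfer in distributed computations, Journal of the ACM 27 (1980).

[13] J. W. Cannon, The combinatorial structure of cocompact discrete hyperbolic groups, Geometriae Dedicata 16 (1984).

[14] Y. Wu, C. Zhang, Chordality and hyperbolicity of a graph, arXiv:0910.3544.
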